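# The Tail of the Covariates Determines the Linear Minimization Complexity of Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many linear minimizations are needed to fit a logistic regression model over a convex set of diameter $D$. For every distribution of the covariate norm $\|a\|$ with finite mean, the dimension-free minimax excess risk after $N$ linear minimizations is $\mathbb E\min\{D\|a\|/N,(D\|a\|/N)^2\}$, up to universal constants. Finite variance thus gives the rate $N^{-2}$, the square of the Frank-Wolfe rate. A tail index $\nu\in(1,2)$ gives $N^{-\nu}$, although the risk is then not smooth. Under a $(1+\alpha)$-th moment bound, we attain the optimal numbers of linear minimizations and of samples simultaneously, with high probability. The upper bounds follow from a result for arbitrary convex functions, proved with a cutting-plane method whose potential is the Wills functional.

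## 1 INTRODUCTION

We study the constrained risk minimization problem

$$\min_{x\in\mathcal X}\ \{f(x)=\mathbb E[\varphi(\langle a,x\rangle,y)]\},\tag{1}$$

where $a\in\mathbb R^d$ is a random covariate, $y$ is a label and $\varphi$ is a convex loss. The set $\mathcal X$ is compact and convex, with Euclidean diameter at most $D$, and $f_*$ denotes the optimal value. A projection-free method sees $\mathcal X$ only through a Linear Minimization Oracle (LMO), which maps $\theta$ to a minimizer of $\langle\theta,\cdot\rangle$ over $\mathcal X$. It sees the data through samples, or through a Stochastic First-order Oracle (SFO).

Tang, Balasubramanian and Lee [22] bound the number of calls to both oracles when the stochastic gradient has only $1+\alpha$ moments. In their results the tail changes the exponent of the accuracy $\epsilon$ in the SFO complexity, while the LMO complexity always scales as $1/\epsilon$. This is because they assume separately that $\nabla f$ is Lipschitz.

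In a regression model, tails and smoothness are linked. Consider the logistic loss $\varphi(t,y)=\log(1+e^{-yt})$ with $y\in\{\pm1\}$. For every direction $v$,

$$f(tv)+f(-tv)-2f(0)=2\,\mathbb E\log\cosh\big(t\langle a,v\rangle/2\big).$$

If $\langle a,v\rangle$ has infinite variance, Fatou's lemma shows that this expression is not $O(t^2)$. So the covariates that give the stochastic gradient infinite variance also destroy the smoothness of $f$. This happens in the multi-class logistic experiment of [22], where the tail index is $1.1$. We therefore ask:

*How does the LMO complexity of logistic regression depend on the tail of the covariates?*

One might expect a rate slower than the Frank-Wolfe rate $1/N$. We show that the optimal rate is faster whenever $\mathbb E\|a\|<\infty$, and that its exponent is the tail index, capped at two.

### 1.1 RELATED WORKS

**Frank-Wolfe algorithms:** For $L$-smooth objectives, $\Theta(LD^2/\epsilon)$ LMO calls are necessary and sufficient in high dimension [9, 10, 11]. For $\alpha$-Hölder gradients, the conditional gradient method uses $O(\epsilon^{-1/\alpha})$ calls [19] and universal sliding uses $O(\epsilon^{-4/(1+3\alpha)})$ [20]. Lipschitz objectives can be handled with $O(\epsilon^{-2})$ calls [23]. Cutting-plane methods applied to the dual use a number of calls nearly linear in $d$ [12]. Discrepancy theory shows that sparse approximations with error of order $1/N$ exist in certain norms [21], but those constructions start from a given convex combination of vertices.

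**Heavy-tailed stochastic optimization:** The optimal SFO exponent under $1+\alpha$ moments is $(1+\alpha)/\alpha$ [25]. The separate roles of norm moments and directional moments are studied in [7, 14, 26]. Logistic regression with infinite-variance covariates also appears in [3]. These works concern samples, and do not count linear minimizations.

**Cutting planes and mean width:** Our outer scheme is a level method [13], run on affine minorants of the objective. Mean width was used as a potential for the Steiner point in [6], and centroids of parallel bodies were used for cutting planes in [8]. Loginov et al. [15] combine a level method with a selector built from Gaussian directions, in order to save gradient evaluations on small feasible sets such as the $\ell_1$ ball. Our approach is a dual counterpart, in which the small set consists of approximate subgradients. The Wills functional is classical [17, 24], and its associated density appears in universal coding [18]. To our knowledge, the cut inequality for it in Lemma 3.1(c) is new. It is what removes all logarithmic factors from our rates.

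### 1.2 PRELIMINARIES AND OUR CONTRIBUTIONS

An algorithm receives $D$ and a point $x_0\in\mathcal X$. We count oracle calls and allow arbitrary computation between them. Throughout, $g$ is a standard Gaussian vector, and $c,C$ are positive universal constants.

**Definition 1.1.** An output $\hat x\in\mathcal X$ is *$(\epsilon,\delta)$-optimal* if $\mathbb P(f(\hat x)-f_*>\epsilon)\le\delta$.

**Assumption 1.1 (Loss).** Each $\varphi(\cdot,y)$ is convex and $1$-Lipschitz, with a $1$-Lipschitz derivative. Moreover, $\mathbb E|\varphi(0,y)|<\infty$ and $0<\mathbb E\|a\|<\infty$.

**Assumption 1.2 (Moments).** For some $\alpha\in(0,1]$ and $\sigma,s>0$,

$$\mathbb E\|a\|^{1+\alpha}\le\sigma^{1+\alpha},\qquad \sup_{\|v\|=1}\mathbb E|\langle a,v\rangle|^{1+\alpha}\le s^{1+\alpha}.$$

**Remark 1.1.** These are the covariate counterparts of the two heavy-tail assumptions in [22]. One can always take $s=\sigma$. If only $s$ is given, one can take $\sigma=O(s\sqrt d)$ [7]. For the logistic loss, the stochastic gradient at the origin is $-ya/2$, which determines the whole sample loss. Hence one SFO call at the origin is as good as one sample.

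Our **main contributions** are the following.

- Theorem 3.1 bounds the LMO complexity of any convex function by its response to Gaussian smoothing. Roughly, if smoothing at scale $\rho$ changes the function by $\epsilon$, then $O(D/\rho)$ calls suffice.
- Theorem 3.2 gives the minimax rate of logistic regression for every law of $\|a\|$. The lower bound covers randomized algorithms and slightly infeasible outputs.
- Theorems 3.3 and 3.4 give matching high-probability bounds for both oracles. The LMO count depends on neither $\delta$ nor $d$.

| Method | Moment used | LMO calls |
|---|---|---|
| Frank-Wolfe and sliding [9, 11, 22] | directional, $\alpha=1$ only | $O(\epsilon^{-1})$ |
| Conditional gradient [19] | directional | $O(\epsilon^{-1/\alpha})$ |
| Universal sliding [20] | directional | $O(\epsilon^{-4/(1+3\alpha)})$ |
| Nonsmooth method [23] | directional | $O(\epsilon^{-2})$ |
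| Theorems 3.3 and 3.4 | directional | $\Theta(\epsilon^{-2/(1+\alpha)})$ |
| Theorems 3.3 and 3.4 | norm | $\Theta(\epsilon^{-1/(1+\alpha)})$ |

Table 1: Dimension-free LMO bounds for logistic regression, with $D$ and the indicated $(1+\alpha)$-th moment fixed.

## 2 A LEVEL METHOD ON AFFINE MINORANTS

The method applies to any known convex function $F:\mathbb R^d\to\mathbb R$. Later, $F$ will be the risk or a trimmed empirical risk. We maintain a point $\bar x\in\mathcal X$ and a number $b\le\min_{\mathcal X}F$, and we reduce the gap $\Delta=F(\bar x)-b$.

One LMO call minimizes an affine minorant of $F$ over $\mathcal X$. The call either proves a better lower bound, or returns a feasible point at which this minorant is too small. We use that point to cut the set of candidate minorants.

Given $\bar x$ and $\Delta>0$, associate with $z=(z',z_0)\in\mathbb R^d\times\mathbb R$ the affine function

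$$\ell_z(x)=F(\bar x)+\frac{\Delta}{30}\Big(z_0+\frac{\langle z',x-\bar x\rangle}{D}\Big).$$

For a finite set $V\subset\mathcal X$, the candidates form the convex set

$$K(V)=\{z:\ \ell_z\le F\text{ on }\mathbb R^d,\quad \ell_z(v)\ge F(\bar x)-\Delta/2\ \text{ for all }v\in V\}.$$

**Algorithm 1** Gap reduction

Input: $(\bar x,b)$. Set $\Delta=F(\bar x)-b$ and $V=\{\bar x\}$. Repeat:

1. Choose $\zeta=(\zeta',\zeta_0)\in K(V)$ by one of the rules in Section 2.1.
2. Set $v=\mathrm{LMO}(\zeta')$.
3. If $\ell_\zeta(v)\ge F(\bar x)-3\Delta/4$, return $(\bar x,\ell_\zeta(v))$.
4. Add $v$ to $V$, and let $x'$ minimize $F$ over $\operatorname{conv}V$. If $F(x')<F(\bar x)-\Delta/2$, return $(x',b)$.

**Algorithm 2** Level method

Input: $x_0\in\mathcal X$ and a tolerance $\epsilon>0$.

1. Take $\theta\in\partial F(x_0)$. Set $\bar x=\mathrm{LMO}(\theta)$ and $b=F(x_0)+\langle\theta,\bar x-x_0\rangle$.
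2. While $F(\bar x)-b>\epsilon$, replace $(\bar x,b)$ by the output of Algorithm 1.
3. Output $\bar x$.

### 2.1 CENTER RULES

For a nonempty compact convex set $K\subset\mathbb R^k$, define its Gaussian width and its Wills functional by

$$w(K)=\mathbb E\max_{z\in K}\langle g,z\rangle,\qquad W(K)=(2\pi)^{-k/2}\int_{\mathbb R^k}e^{-\operatorname{dist}(u,K)^2/2}\,du.$$

Let $\operatorname{cen}(K)$ be the mean of the probability density proportional to $e^{-\operatorname{dist}(\cdot,K)^2/2}$.

The **Wills rule** chooses $\zeta=\operatorname{cen}(K(V))$. The **projection rule**, which is the usual choice in level methods, starts from any point of $K(\{\bar x\})$ and then projects the previous $\zeta$ onto the current $K(V)$.

## 3 SHARP BOUNDS ON THE ORACLE COMPLEXITY

We begin with the geometric fact behind the Wills rule. All proofs are in the supplementary material.

**Lemma 3.1.** Let $K\subset\mathbb R^k$ be nonempty, compact and convex.

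(a) $0\le\log W(K)\le w(K)$.

(b) $\operatorname{cen}(K)\in K$.

(c) Let $K'\subset K$ be nonempty, compact and convex. Suppose that some unit vector $e$ satisfies $\langle e,z-\operatorname{cen}(K)\rangle\ge5$ for all $z\in K'$. Then $W(K')\le\frac45W(K)$.

Thus $K$ survives only $O(w(K))$ cuts of constant depth, in any dimension.

### 3.1 ORACLE COMPLEXITY FOR GENERAL CONVEX FUNCTIONS

Put $B_F(x,h)=\frac12[F(x+h)+F(x-h)]-F(x)$. Define a Gaussian modulus and a directional modulus by

$$M_F(\rho)=\sup_{x\in\mathcal X}\mathbb E\,B_F(x,\rho g),\qquad M^\circ_F(\rho)=\sup_{x\in\mathcal X,\ \|h\|\le\rho}B_F(x,h).$$

By symmetry, $\mathbb E B_F(x,\rho g)=\mathbb EF(x+\rho g)-F(x)$.

Call $m:(0,\infty)\to(0,\infty)$ *admissible* if $m(\rho)/\rho$ is nondecreasing and $m(\rho)/\rho^2$ is nonincreasing. Such a function is a continuous increasing bijection.

**Theorem 3.1.** *Let $m$ be admissible, and define $\rho_\epsilon$ by $m(\rho_\epsilon)=\epsilon/2$.*

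*(a) If $M_F(\rho)\le\max\{m(\rho),\epsilon/2\}$ for all $\rho\le2D$, then Algorithm 2 with the Wills rule stops after at most $1+1500\,D/\rho_\epsilon$ LMO calls.*

*(b) If the same bound holds for $M_F^\circ$, then Algorithm 2 with the projection rule stops after at most $1+750\,(D/\rho_\epsilon)^2$ LMO calls.*

*In both cases the output is feasible and satisfies $F(\bar x)-\min_{\mathcal X}F\le\epsilon$.*

**Remark 3.1.** With $m(\rho)=L\rho^2/2$, part (b) recovers the classical bound $O(LD^2/\epsilon)$. Part (a) is the main improvement. It is linear in $D/\rho_\epsilon$, and for problem (1) the Gaussian modulus is controlled by $\|a\|$ alone.

### 3.2 ORACLE COMPLEXITY FOR A GIVEN TAIL

For a random variable $R\ge0$ with $0<\mathbb ER<\infty$, define the admissible function

$$\omega(\rho)=\mathbb E\min\{\rho R,\rho^2R^2\}.$$

**Theorem 3.2.** *Fix the law of $R$ and an integer $N\ge1$.*

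*(a) Let Assumption 1.1 hold, and let $\|a\|$ be distributed as $R$. Algorithm 2 with the Wills rule, applied to $F=f$ with tolerance $2\omega(3000D/N)$, makes at most $N$ LMO calls and attains*

$$f(\bar x)-f_*\le2\,\omega\Big(\frac{3000D}{N}\Big).$$

*(b) In dimension $d=1024(N+1)$ there is a logistic regression problem, with $\|a\|$ distributed as $R$, that has the following property. Take any randomized algorithm that knows the law of $(a,y)$ and makes at most $N$ LMO calls. For some simplex $\mathcal X$ of diameter $D$, with probability at least $0.99$, its output $\hat x$ satisfies*

$$\operatorname{dist}(\hat x,\mathcal X)>\frac{D}{32\sqrt N}\qquad\text{or}\qquad f(\hat x)-f_*\ge\frac3{40}\,\omega\Big(\frac{D}{3000N}\Big).$$

*Hence the minimax excess risk lies between $c\,\omega(D/N)$ and $C\,\omega(D/N)$.*

**Remark 3.2.** If $\mathbb P(R>t)\asymp t^{-\nu}$ for large $t$, the rate is $N^{-\nu}$ for $1<\nu<2$. It is $N^{-2}\log N$ for $\nu=2$ and $N^{-2}$ for $\nu>2$. By dominated convergence, it is $o(1/N)$ for every integrable $R$.

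### 3.3 ORACLE COMPLEXITY WITH A TRIMMED SAMPLE

Now let the law of $(a,y)$ be unknown. As in the truncated estimators of [5, 22], we discard large observations. Given $n$ independent samples, set

$$\hat f(x)=\frac1n\sum_{i=1}^n\varphi(\langle a_i,x\rangle,y_i)\,\mathbb 1\{\|a_i\|\le\tau\},\qquad \tau=\sigma\Big(\frac{n}{\log(3/\delta)}\Big)^{\frac1{1+\alpha}}.$$

Also define

$$Q(\epsilon)=\min\Big\{\frac{\sigma D}{\epsilon^{1/(1+\alpha)}},\ \frac{s^2D^2}{\epsilon^{2/(1+\alpha)}}\Big\}.$$

**Theorem 3.3.** *Let Assumptions 1.1 and 1.2 hold, let $\delta\in(0,1)$, and take*

$$n=\Big\lceil\Big(\frac{C\sigma D}{\epsilon}\Big)^{\frac{1+\alpha}{\alpha}}\log\frac3\delta\Big\rceil.$$

*Run Algorithm 2 on $\hat f$ with tolerance $\epsilon/2$. Use the Wills rule if the first term of $Q(\epsilon)$ is the smaller one, and the projection rule otherwise. Return the current $\bar x$ if a budget of $1+CQ(\epsilon)$ LMO calls runs out. The output is $(\epsilon,\delta)$-optimal.*

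**Theorem 3.4.** *Consider an algorithm that is $(\epsilon,\delta)$-optimal, with $\delta<1/2$, for all logistic regression problems that satisfy Assumption 1.2, in all dimensions.*

*(a) If $\epsilon\le1/14$, its LMO budget is at least $\lfloor cQ(\epsilon)\rfloor$.*

*(b) If $s=\sigma$ and $\epsilon\le\sigma D/12$, its sample budget is at least $\frac12\big(\frac{\sigma D}{6\epsilon}\big)^{(1+\alpha)/\alpha}\log\frac1{2\delta}$.*

**Remark 3.3.** The sample exponent is the known one [25], and part (b) is the standard two-point bound. The new content is that this exponent is compatible with the optimal LMO count. For comparison, Theorem 3.2(a) of [22] uses $O(\epsilon^{-(1+\alpha)/\alpha-1/2})$ samples and $O(\epsilon^{-1})$ LMO calls. That result allows general stochastic gradients but needs smoothness, whereas ours uses the structure of (1).

## 4 CONSEQUENCES FOR OTHER MODELS AND OUTLOOK

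Theorem 3.1 covers both examples in [22], as well as nonsmooth problems.

**Corollary 4.1.** *For each objective below, assumed known, $N$ LMO calls suffice for the stated error on every compact convex set of diameter $D$.*

*(a) Logistic regression with $J\ge2$ classes, with $D$ measured in Frobenius norm and $R=\|a\|$: error $C\sqrt{\log J}\,\omega(D/N)$.*

*(b) A convex $C^2$ function with $\operatorname{tr}\nabla^2F\le T$ on $\mathbb R^d$: error $CTD^2/N^2$. This includes least squares, with $T=2\mathbb E\|a\|^2$.*

*(c) Problem (1) with any convex $1$-Lipschitz loss, such as the hinge loss: error $CD\,\mathbb E\|a\|/N$.*

*(d) A maximum of $J\ge2$ affine functions with slopes of norm at most one: error $CD\sqrt{\log J}/N$.*

**Limitations:** The gain from the Wills rule arises when $\sigma\ll s\sqrt d$, for example under a decaying covariance spectrum. When $\sigma\asymp s\sqrt d$, the first term of $Q(\epsilon)$ is of the order of the geometric mean of $d$ and the second term. Our lower bounds concern the worst unknown feasible set, and say nothing about a particular known set. Finally, each step of the Wills rule needs the mean of a log-concave density. Random walks are the natural tool for this [2, 16], but we make no claim about arithmetic cost or practical performance.

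## 5 SUMMARY

The dimension-free LMO complexity of logistic regression is determined, up to universal constants, by the law of the covariate norm. Under $1+\alpha$ moments it is $\Theta(\epsilon^{-1/(1+\alpha)})$, and it can be attained together with the optimal sample size. Directional moments alone give the square of this count. It remains open whether a method with iterations as cheap as those of Frank-Wolfe attains these rates.

# Supplementary Material

## A A CUT INEQUALITY FOR THE WILLS FUNCTIONAL

We use two facts about log-concave functions [16]. First, their marginals are log-concave (Prékopa's theorem). Second, under a log-concave density, every halfspace containing the mean has probability at least $\exp(-1)$ (Grünbaum's inequality).

*Proof of Lemma 3.1.* (a) The set $K$ contains a point, so $W(K)\ge1$. The upper bound is McMullen's inequality [17, 24], and we include a short proof.

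The map $(u,t)\mapsto\operatorname{dist}(u,tK)^2$ is convex on $\mathbb R^k\times[0,\infty)$. By Prékopa's theorem, $t\mapsto\log W(tK)$ is concave. Expanding the square gives

$$W(tK)=\mathbb E\exp\Big(\max_{z\in K}\big\{t\langle g,z\rangle-t^2\|z\|^2/2\big\}\Big).$$

Thus $\log W(tK)$ vanishes at $t=0$ and, by dominated convergence, has right derivative $w(K)$ there. Concavity gives $\log W(K)\le w(K)$.

(b) Let $P$ be the projection onto $K$, let $U=\operatorname{dist}(\cdot,K)^2/2$, and let $Y$ have density proportional to $\exp(-U)$. The function $U$ is convex, and its gradient $\nabla U(u)=u-P(u)$ is $1$-Lipschitz.

Fix a unit vector $e$ and put $\chi=\langle e,\nabla U\rangle$. Since $\chi$ is Lipschitz and $\exp(-U)$ has Gaussian decay, integration by parts along lines parallel to $e$ gives

$$\mathbb E\chi(Y)=0,\qquad \mathbb E\chi(Y)^2=\mathbb E\,\partial_e\chi(Y)\le1.\tag{2}$$

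The first identity holds for every $e$. Hence $\operatorname{cen}(K)=\mathbb EY=\mathbb EP(Y)\in K$.

(c) Let $e$ be the vector in the statement, and consider the event

$$\mathcal E=\{\langle e,Y-\operatorname{cen}(K)\rangle\le0,\ \ |\chi(Y)|\le3\}.$$

Grünbaum's inequality, Chebyshev's inequality and (2) give $\mathbb P(\mathcal E)\ge\exp(-1)-1/9>1/4$.

On $\mathcal E$ we have $\langle e,P(Y)-\operatorname{cen}(K)\rangle\le3$. Therefore $\|z-P(Y)\|\ge2$ for every $z\in K'$. Since $z\in K$, the projection inequality gives

$$\|Y-z\|^2\ge\|Y-P(Y)\|^2+\|P(Y)-z\|^2\ge\operatorname{dist}(Y,K)^2+4.$$

Outside $\mathcal E$ we still have $\operatorname{dist}(Y,K')\ge\operatorname{dist}(Y,K)$. Consequently,

$$\frac{W(K')}{W(K)}=\mathbb E\exp\Big(-\frac{\operatorname{dist}(Y,K')^2-\operatorname{dist}(Y,K)^2}{2}\Big)\le\frac34+\frac{\exp(-2)}{4}<\frac45.\qquad\square$$

## B PROOFS FOR SECTIONS 3 AND 4

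We first analyze one run of Algorithm 1.

**Lemma B.1.** Algorithm 1 returns a feasible point and a valid lower bound whose gap is at most $3\Delta/4$.

(a) If $M_F(\rho)\le\Delta/2$, the Wills rule uses at most $28+135D/\rho$ LMO calls.

(b) If $M_F^\circ(\rho)\le\Delta/2$, the projection rule uses at most $10+144D^2/\rho^2$ LMO calls.

*Proof.* **The sets are nonempty and compact.** Let $x'$ minimize $F$ over $\operatorname{conv}V$. By the optimality condition, some $\theta\in\partial F(x')$ satisfies $\langle\theta,v-x'\rangle\ge0$ for all $v\in V$. The minorant $F(x')+\langle\theta,\cdot-x'\rangle$ is then at least $F(x')$ on $V$. Whenever step 1 is reached we have $F(x')\ge F(\bar x)-\Delta/2$, so $K(V)$ is nonempty.

Let $K_0=K(\{\bar x\})$ and $z\in K_0$. The inequalities $F(\bar x)-\Delta/2\le\ell_z(\bar x)\le F(\bar x)$ and $\ell_z(\bar x+h)\le F(\bar x+h)$ give

$$-15\le z_0\le0,\qquad \langle z',h\rangle\le\frac{30D}{\Delta}\Big(F(\bar x+h)-F(\bar x)+\frac\Delta2\Big)\quad\text{for all }h.\tag{3}$$

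Thus each $K(V)$ is closed and bounded. Both rules choose a point of $K(V)$; for the Wills rule this is Lemma 3.1(b).

**The output is valid.** In step 3, $\ell_\zeta(v)=\min_{\mathcal X}\ell_\zeta\le\min_{\mathcal X}F$, and the new gap is at most $3\Delta/4$. In step 4, the point $x'$ is feasible and the new gap is below $\Delta/2$.

**Each unfinished pass makes a deep cut.** Suppose that a pass does not return. Every $z$ in the updated set satisfies $\ell_z(v)-\ell_\zeta(v)>\Delta/4$. Equivalently,

$$\big\langle z-\zeta,\ ((v-\bar x)/D,\,1)\big\rangle>7.5.$$

The second vector has norm at most $\sqrt2$, so its normalization $e$ satisfies $\langle e,z-\zeta\rangle>5$.

Suppose that $j$ passes finish without returning. They produce nonempty sets $K_0\supset\dots\supset K_j$. We bound $j$; the final pass adds one more call.

(a) Apply (3) with $h=\rho g$ and take expectations. This gives

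$$w(K_0)\le\frac{30D}{\Delta\rho}\Big(M_F(\rho)+\frac\Delta2\Big)+\frac{15}{\sqrt{2\pi}}\le\frac{30D}{\rho}+6.$$

By Lemma 3.1, $1\le W(K_j)\le(4/5)^j\exp(w(K_0))$. Hence $j\le4.5\,w(K_0)\le27+135D/\rho$.

(b) Take $z,\tilde z\in K_0$ and $\|h\|=\rho$. Add (3) for $(z,h)$ to (3) for $(\tilde z,-h)$ to obtain

$$\langle z'-\tilde z',h\rangle\le\frac{30D}{\Delta}\big(2M_F^\circ(\rho)+\Delta\big)\le60D.$$

Hence $\operatorname{diam}(K_0)^2\le3600D^2/\rho^2+225$. Fix $z\in K_j$. Each projection moves $\zeta$ by at least $5$, and so decreases $\|\zeta-z\|^2$ by at least $25$. It follows that $j\le9+144D^2/\rho^2$. $\square$

*Proof of Theorem 3.1.* The initial $b$ is the minimum over $\mathcal X$ of an affine minorant. By Lemma B.1, all later lower bounds are also valid, so the output has the stated accuracy.

We next bound the initial gap $\Delta_0$. Put $h=\bar x-x_0$, so that $\|h\|\le D$. Since $F(x_0-h)-F(x_0)+\langle\theta,h\rangle\ge0$,

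$$\Delta_0=F(x_0+h)-F(x_0)-\langle\theta,h\rangle\le2B_F(x_0,h)\le2M_F^\circ(2D).$$

Let $e$ be a unit vector parallel to $h$. Conditionally on the sign of $\langle g,e\rangle$, the mean of $g$ is $\pm\sqrt{2/\pi}\,e$. Jensen's inequality gives

$$M_F(2D)\ge B_F\big(x_0,\,2\sqrt{2/\pi}\,De\big)\ge B_F(x_0,h),$$

because $t\mapsto B_F(x_0,te)$ is even and convex. Thus $\Delta_0\le2M_F(2D)$ as well.

If $\Delta_0\le\epsilon$, the algorithm stops after one call. Otherwise, the hypothesis of either part gives $\Delta_0\le2m(2D)$.

Let $\Delta_i\in(\epsilon,\Delta_0]$ be the gaps passed to Algorithm 1, and define $\rho_i$ by $m(\rho_i)=\Delta_i/2$. Then $\rho_\epsilon<\rho_i\le2D$, and the relevant modulus at $\rho_i$ is at most $\Delta_i/2$. By Lemma B.1, run $i$ costs at most $191D/\rho_i$ calls in case (a), and at most $184D^2/\rho_i^2$ calls in case (b). By admissibility,

$$\Big(\frac{\rho_{i+1}}{\rho_i}\Big)^2\le\frac{m(\rho_{i+1})}{m(\rho_i)}\le\frac34.$$

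Summing the geometric series gives $\sum_i\rho_i^{-1}\le7.5/\rho_\epsilon$ and $\sum_i\rho_i^{-2}\le4/\rho_\epsilon^2$. This proves both bounds. $\square$

*Proof of Theorem 3.2.* (a) Assumption 1.1 implies

$$B_f(x,h)\le\mathbb E\min\{|\langle a,h\rangle|,\langle a,h\rangle^2\}.\tag{4}$$

Set $h=\rho g$ and average over $g$ with $a$ fixed. The expectation of a minimum is at most the minimum of the expectations, so $M_f\le\omega$. Theorem 3.1(a) applies with $\rho_\epsilon=3000D/N$. It gives at most $\lfloor1+N/2\rfloor\le N$ calls.

(b) We randomly rotate the simplex used in [9, 10], and handle adaptivity by a sample-compression argument. Put

$$k=N+1,\qquad J=64k,\qquad d=1024k,\qquad r=D/\sqrt{2J}.$$

Let $a=RS$, where $S$ is uniform on the unit sphere of $\mathbb R^d$. Let $y$ be a uniform sign, with $R,S,y$ independent. Then

$$f(x)=\log2+\psi(\|x\|),\qquad \psi(t)=\mathbb E\log\cosh(tRS_1/2).$$

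The function $\psi$ is convex and nondecreasing on $[0,\infty)$, and $\psi(0)=0$.

Let $u_1,\dots,u_J$ be a uniformly random orthonormal system, and set $\mathcal X=\operatorname{conv}\{Du_i/\sqrt2\}$. The starting point is the first vertex. The LMO returns the minimizing vertex of least index.

Put $\bar u=J^{-1/2}\sum_iu_i$. Every $x\in\mathcal X$ satisfies $\langle x,\bar u\rangle=r$, and the barycenter of $\mathcal X$ is $r\bar u$. Hence $f_*=\log2+\psi(r)$.

Condition on the internal randomness of the algorithm and on any samples it draws. These are independent of the $u_i$. For $I\subset\{1,\dots,J\}$ with $1\in I$ and $|I|\le k$, let $x_I$ be the output when the feasible set is the hull of the vertices indexed by $I$. If $I$ consists of $1$ and the indices returned in the true run, the two runs receive identical answers. Thus $\hat x=x_I$ for some such $I$.

Now fix $I$, and split $\bar u$ into the sums over $I$ and over its complement. The first sum has norm at most $\sqrt{k/J}=1/8$. Given $(u_i)_{i\in I}$, the point $x_I$ is fixed. The second sum has norm at most one, and its direction is uniform in a subspace of dimension at least $d-k$.

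The cap $\{u:\langle u,e\rangle\ge t\}$ of the unit sphere in $\mathbb R^j$ has measure at most $\exp(-jt^2/2)$ [1]. Therefore

$$\mathbb P\big(\langle x_I,\bar u\rangle>\|x_I\|/4\big)\le\exp(-(d-k)/128).$$

There are at most $\exp(k(1+\log64))$ sets $I$. By a union bound, $\langle\hat x,\bar u\rangle\le\|\hat x\|/4$ except with probability $\exp(-2.8k)<0.01$. By Fubini's theorem, this remains true for some fixed orthonormal system.

On this event, suppose that $\operatorname{dist}(\hat x,\mathcal X)\le D/(32\sqrt N)$, which is at most $r/2$. Then $\langle\hat x,\bar u\rangle\ge r/2$, and so $\|\hat x\|\ge2r$. Convexity gives

$$f(\hat x)-f_*\ge\psi(2r)-\psi(r)\ge\psi(r).$$

We have $\mathbb ES_1^2=1/d$ and $\mathbb ES_1^4\le3/d^2$. The Paley–Zygmund inequality gives $\mathbb P(|S_1|\ge1/(2\sqrt d))\ge3/16$. Also, $\log\cosh t\ge\frac25\min\{|t|,t^2\}$. Hence

$$\psi(r)\ge\frac3{40}\,\omega\Big(\frac{r}{4\sqrt d}\Big)\ge\frac3{40}\,\omega\Big(\frac D{3000N}\Big),$$

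since $r/(4\sqrt d)=D/(128^{3/2}k)$ and $k\le2N$.

The last assertion of the theorem follows from $\omega(t\rho)\le t^2\omega(\rho)$ for $t\ge1$. $\square$

*Proof of Theorem 3.3.* Write $p=1+\alpha$ and $\lambda=\log(3/\delta)\ge1$, so that $\sigma^p=\tau^p\lambda/n$. We establish two events, each of probability at least $1-\delta/3$.

**Empirical moment.** The variables $Z_i=(\|a_i\|/\tau)^p\,\mathbb 1\{\|a_i\|\le\tau\}$ lie in $[0,1]$, and $\sum_i\mathbb EZ_i\le\lambda$. Since $\exp(t)\le1+2t$ on $[0,1]$, we have $\mathbb E\exp(\sum_iZ_i)\le\exp(2\lambda)$. By Markov's inequality, with probability at least $1-\exp(-\lambda)$,

$$\frac1n\sum_i\|a_i\|^p\,\mathbb 1\{\|a_i\|\le\tau\}\le3\sigma^p.\tag{5}$$

**Uniform approximation.** For $\|x-x_0\|\le3D$, put

$$q_x(a,y)=\big[\varphi(\langle a,x\rangle,y)-\varphi(\langle a,x_0\rangle,y)\big]\mathbb 1\{\|a\|\le\tau\}.$$

The Lipschitz property and the norm moment bound give

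$$|q_x|\le3D\tau,\qquad \mathbb Eq_x^2\le\frac{9D^2\tau^2\lambda}{n},\qquad |\mathbb Eq_x-(f(x)-f(x_0))|\le\frac{3D\tau\lambda}{n}.$$

Let $H=\sup_x|n^{-1}\sum_iq_x(a_i,y_i)-\mathbb Eq_x|$. Symmetrization and contraction [4, Chapter 11] yield

$$\mathbb EH\le12D\sqrt{\frac{\mathbb E[\|a\|^2\mathbb 1\{\|a\|\le\tau\}]}{n}}\le\frac{12D\tau\lambda}{n}.$$

We apply Bousquet's inequality [4, Theorem 12.5]. For functions bounded by $A$ with variances at most $v$, it gives $H\le C(\mathbb EH+\sqrt{v\lambda/n}+A\lambda/n)$ with probability at least $1-\exp(-\lambda)$. Together with the bias bound and the choice of $n$, this gives

$$\sup_{\|x-x_0\|\le3D}\big|\hat f(x)-\hat f(x_0)-f(x)+f(x_0)\big|\le C\sigma D\Big(\frac\lambda n\Big)^{\frac{\alpha}{1+\alpha}}\le\frac\epsilon{16}.\tag{6}$$

**Counting calls.** Suppose that (5) and (6) hold. We use $\min\{t,t^2\}\le t^p$ for $t\ge0$. The empirical version of (4), together with (5), gives

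$$M_{\hat f}(\rho)\le3(\sigma\rho)^p.$$

For $\rho\le2D$, (4) and (6) give

$$M^\circ_{\hat f}(\rho)\le(s\rho)^p+\epsilon/8\le\max\{2(s\rho)^p,\epsilon/4\}.$$

Apply Theorem 3.1 with tolerance $\epsilon/2$. The Wills rule needs at most $1+C\sigma D\epsilon^{-1/p}$ calls, and the projection rule needs at most $1+Cs^2D^2\epsilon^{-2/p}$. So the algorithm stops within its budget. By (6), $f(\bar x)-f_*\le\epsilon/2+\epsilon/8$. $\square$

*Proof of Theorem 3.4.* Again write $p=1+\alpha$.

(a) Let $N=\lfloor cQ(\epsilon)\rfloor$, which we may assume is at least one. In the construction of Theorem 3.2(b), let $R=3000N/D$ with probability $14\epsilon$, and let $R=0$ otherwise. The excess risk bound becomes $\frac3{40}\cdot14\epsilon>\epsilon$.

It remains to check the moments. For every unit vector $v$,

$$(\mathbb E\|a\|^p)^{1/p}=(14\epsilon)^{1/p}\frac{3000N}{D},\qquad(\mathbb E|\langle a,v\rangle|^p)^{1/p}\le(14\epsilon)^{1/p}\frac{3000N}{D\sqrt d}.$$

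Since $d\ge1024N$, these are at most $\sigma$ and $s$, respectively, when $c$ is small enough. So $N$ calls do not suffice.

(b) Let $\eta=(6\epsilon/(\sigma D))^{p/\alpha}\le1/4$. Take $\mathcal X=\{D\}\times[-D/2,D/2]$ and $y=-1$. Consider two laws, one for each sign: $a=\sigma\eta^{-1/p}(1,\pm1)/\sqrt2$ with probability $\eta$, and $a=0$ otherwise. Both satisfy Assumption 1.2.

On $\mathcal X$ we have $\langle a,x\rangle\ge0$, so the loss has slope at least $1/2$. Hence every feasible $x$ with $\pm x_2\ge0$ has excess risk at least $\sigma D\eta^{\alpha/p}/(4\sqrt2)>\epsilon$ under the corresponding law.

All $n$ covariates vanish with probability $(1-\eta)^n\ge\exp(-2\eta n)$. On that event the output has the same distribution under both laws. So under one of them the algorithm fails with probability at least $\frac12\exp(-2\eta n)$. This must be at most $\delta$, which gives the claim. $\square$

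*Proof of Corollary 4.1.* As in the proof of Theorem 3.2(a), an admissible bound $M_F\le m$ gives error at most $Cm(D/N)$ after $N$ calls. We bound $M_F$ in each case.

(a) Adding $\rho$ times a standard Gaussian matrix to the parameter adds $tg$ to the score vector in $\mathbb R^J$, where $t=\rho\|a\|$. The linear part of the loss is unchanged in expectation. The log-sum-exp part increases in expectation by at most $t^2/2$, by Jensen's inequality. It also increases by at most $t\,\mathbb E\max_jg_j\le t\sqrt{2\log J}$. Hence $M_F\le\sqrt{2\log J}\,\omega$.

(b) The heat equation gives $\frac{d}{dt}\mathbb EF(x+\sqrt t\,g)=\frac12\mathbb E\operatorname{tr}\nabla^2F(x+\sqrt t\,g)$. Hence $M_F(\rho)\le T\rho^2/2$.

(c) The Lipschitz property gives $M_F(\rho)\le\rho\,\mathbb E|\langle a,g\rangle|\le\rho\,\mathbb E\|a\|$.

(d) If the slopes are $\theta_1,\dots,\theta_J$, then $M_F(\rho)\le\rho\,\mathbb E\max_j\langle\theta_j,g\rangle\le\rho\sqrt{2\log J}$. $\square$
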